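\documentclass[10pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\obs}{\mathbf{y}}
\newcommand{\linmap}{\boldsymbol{\mathcal{A}}}
\newcommand{\noise}{\boldsymbol{\varepsilon}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QR}{\texttt{QR}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{trace}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Convergence Proof for Randomized Singular Value Projection}
\author{Claude}
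\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular value projection recovers a low-rank matrix from linear measurements by alternating gradient steps with rank truncations. Becker, Cevher and Kyrillidis bounded the expected data error of this method when the truncation is computed by a randomized SVD. We give a shorter, self-contained proof of their theorem. We treat the randomized SVD as an exact projection onto a random set of matrices of rank at most $r$, and compare its output with one explicit member of that set. The argument needs no intermediate iterate of higher rank, no case distinction on the noise level, and no convexity of the side constraint. It yields smaller constants and uses restricted isometry only at rank $2r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an unknown matrix $\X^\star\in\R^{m\times n}$ of rank at most $r$ is measured as $\obs=\linmap\X^\star+\noise$, where $\linmap:\R^{m\times n}\to\R^p$ is linear and $\noise\in\R^p$ is noise. A natural way to estimate $\X^\star$ is to solve
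\begin{equation}\label{eq:ARM}
\underset{\X\in\R^{m\times n}}{\text{minimize}}\quad f(\X):=\|\obs-\linmap\X\|_2^2
\qquad\text{subject to}\quad \rank(\X)\le r .
\end{equation}
The Singular Value Projection (SVP) algorithm \cite{MJD10} applies projected gradient descent to \eqref{eq:ARM}. Its analysis, modeled on the sparse case \cite{GK09}, is brief. Under restricted isometry, a quadratic function majorizes $f$ on the feasible set, and the next iterate minimizes that quadratic over the same set.

Exact projections are costly, so Becker, Cevher and Kyrillidis \cite{BCK13} replace them with the randomized SVD of \cite{HMT11}. Their main result \cite[Thm.~2]{BCK13} is an iteration invariant $\E f(\X_{i+1})\le\theta f(\X_i)+\tau\|\noise\|_2^2$ with explicit $\theta$ and $\tau$. The proof imports an error bound from \cite{HMT11} for an untruncated approximation of rank $\ell>r$. It runs the SVP argument on this intermediate matrix, and then transfers the estimate to the rank-$r$ iterate by a second chain of inequalities. Along the way, the data error is assumed to exceed a multiple of the noise level at three different points.\footnote{These are the current iterate, the intermediate matrix and the next iterate. Only the first of the three assumptions appears in the statement of the theorem.} We know of no other proof of this invariant.

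Inexact projections are also analyzed in \cite{KC14,NNW17,GD18}. The closest result is \cite[Thm.~2]{GD18}, which covers general constraint sets and bounds the distance to $\X^\star$. It assumes that every call to the projection meets a fixed relative accuracy, whereas here the accuracy holds only on average. On the linear algebra side, it is known that the truncated randomized SVD is the best rank-$r$ approximation within the range of the sketch \cite[Lemma~2.3]{BDM14}, \cite[Thm.~3.5]{Gu15}. Boutsidis, Drineas and Magdon-Ismail bound its error by exhibiting a rank-$r$ competitor in that range \cite[Lemma~3.1]{BDM14}.

In this paper, we use such a competitor to shorten the proof of the invariant. The randomized step minimizes the SVP majorant \emph{exactly} over a random set of matrices of rank at most $r$. We can therefore estimate its output directly, and both the intermediate matrix and the transfer step disappear. The competitor is built one column at a time from a dual basis, which takes a few lines and replaces the imported error bound. One unconditional inequality replaces the three assumptions on the noise level. A side constraint, if present, costs one more display.

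The majorant comes from \cite{GK09,MJD10}, as it does in \cite{BCK13}, and the competitor comes from \cite{BDM14,HMT11}. Our contribution is the short route from these ideas to the full theorem, including noise and constraints. The only outside facts we use are the Eckart--Young theorem and basic properties of Gaussian vectors, among them $\E[1/\chi^2_d]=1/(d-2)$ for $d\ge3$.

\section{Preliminary material}\label{sec:prelims}

Notation: $\proj_{\mathcal S}(\X)$ is a point of the closed set $\mathcal S$ nearest to $\X$ in the Frobenius norm, with ties broken by a fixed measurable rule. We abbreviate this to $\proj_r(\X)$ when $\mathcal S$ consists of the matrices of rank at most $r$. By the Eckart--Young theorem, $\proj_r(\X)$ is a truncated SVD of $\X$. Matrices are real, $^*$ denotes the adjoint, and $\|\linmap\|$ is the operator norm.

\subsection{R-RIP}

We measure the quality of $\linmap$ by the rank restricted isometry property.

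\begin{definition}[R-RIP \cite{RFP10}]
The constant $\delta_k$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\X\|_F^2\le\|\linmap\X\|_2^2\le(1+\delta)\|\X\|_F^2
\qquad\text{whenever }\rank(\X)\le k .
\]
The R-RIP holds at rank $k$ if $\delta_k<1$.
\end{definition}

Clearly $\delta_k$ is nondecreasing in $k$.

\subsection{Additional convex constraints}\label{sec:constraints}

One may add a constraint $\X\in\CC$ to \eqref{eq:ARM}. The sets admitted in \cite{BCK13} are convex, contain $\X^\star$, and satisfy $\proj_\CC\circ\proj_r=\proj_{\CC\cap\{\X:\rank(\X)\le r\}}$. If $\rank(\Z)\le r$, this identity says that $\proj_\CC(\Z)$ is a nearest point to $\Z$ in $\CC\cap\{\X:\rank(\X)\le r\}$. That set contains $\X^\star$, so
\begin{equation}\label{eq:C}
\rank(\proj_\CC(\Z))\le r
\quad\text{and}\quad
\|\proj_\CC(\Z)-\Z\|_F\le\|\X^\star-\Z\|_F
\qquad\text{whenever }\rank(\Z)\le r .
\end{equation}
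We assume nothing else about $\proj_\CC$. In particular, \eqref{eq:C} covers the matrix simplex $\{\X\succeq0:\tr(\X)=1\}$, for which $\proj_\CC$ is understood, as in \cite{BCK13}, to be the rank-constrained projection of \cite{KBCK13}.\footnote{This projection can increase the distance to $\X^\star$, so non-expansiveness is not available. Take $r=1$, unit vectors $u,v$ with $\langle u,v\rangle^2=1/2$, $\X^\star=vv^*$ and $\Z=\frac12uu^*$. The projection of $\Z$ is $uu^*$, and the squared distance to $\X^\star$ rises from $3/4$ to $1$.}

\subsection{Approximate singular value computations}

Fix an integer oversampling parameter $\rho\ge2$ with $\ell:=r+\rho\le\min\{m,n\}$, and put
\[
\epsilon:=\frac{r}{\rho-1}.
\]
Algorithm~\ref{algo:rsvd} is the randomized SVD used in \cite{BCK13}, and we write $\proj_r^\epsilon(\GG)$ for its output. The routine \QR\ returns $\ell$ orthonormal columns whose span contains the range of its argument. The implementation in \cite{BCK13} keeps the matrices in factored form, which does not change the output.

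\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $\GG\in\R^{m\times n}$, rank $r$, sketch size $\ell$, number of power iterations $q\ge0$
\STATE Draw $\Omega\in\R^{n\times\ell}$ with independent standard Gaussian entries
\STATE $Q\leftarrow\QR(\GG\Omega)$
\FOR{$j=1,\ldots,q$}
\STATE $Q'\leftarrow\QR(\GG^*Q)$, \quad $Q\leftarrow\QR(\GG Q')$
\ENDFOR
\RETURN $\proj_r(QQ^*\GG)$
\end{algorithmic}
\caption{\texttt{RandomizedSVD}}
\label{algo:rsvd}
\end{algorithm}

\begin{theorem}[Average error after truncation]\label{thm:sketch}
For all fixed $\GG,\Y\in\R^{m\times n}$ with $\rank(\Y)\le r$,
\[
\E\|\GG-\proj_r^\epsilon(\GG)\|_F^2\le(1+\epsilon)\|\GG-\Y\|_F^2 .
\]
\end{theorem}

We do not claim this bound as new. For $q=0$, which is the case analyzed in \cite{BCK13}, it follows from \cite[Lemmas~2.3 and~3.1]{BDM14} and the Gaussian calculation behind \cite[Thm.~10.5]{HMT11}. For $q>0$, see \cite{Gu15} for bounds that exploit spectral decay. Appendix~\ref{sec:proofs} proves Theorem~\ref{thm:sketch} directly.

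\section{Algorithm}\label{sec:algorithm}

\subsection{Projected gradient descent}

The gradient of the data error is $\nabla f(\X)=2\linmap^*(\linmap\X-\obs)$. Starting from a fixed $\X_0$ of rank at most $r$, the method of \cite{BCK13} iterates
\begin{equation}\label{eq:pgd}
\X_{i+1}=\proj_r^\epsilon\big(\X_i-\mu\nabla f(\X_i)\big),
\end{equation}
or, in the presence of a side constraint,
\begin{equation}\label{eq:pgdC}
\X_{i+1}=\proj_\CC\Big(\proj_r^\epsilon\big(\X_i-\mu\nabla f(\X_i)\big)\Big).
\end{equation}
The Gaussian matrices used in different iterations are independent. In both schemes every iterate has rank at most $r$.

\section{Convergence}\label{sec:convergence}

Throughout, $\linmap$, $\X^\star$ and the noise vector $\noise$ are fixed, so all randomness comes from Algorithm~\ref{algo:rsvd}.

\begin{theorem}[Iteration invariant]\label{thm:invariant}
Let $\delta_{2r}\le\delta<1$ and $\mu=\frac{1}{2(1+\delta)}$. Define
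\[
\theta_0=\frac{\epsilon\|\linmap\|^2}{1+\delta}+(1+\epsilon)\frac{4\delta}{1-\delta_{2r}},
\qquad
\tau_0=(1+\epsilon)\left(1+\frac{4\delta}{1-\delta_{2r}}\right),
\qquad
\kappa=\frac{1+\delta_{2r}}{1-\delta_{2r}} .
\]
Then both \eqref{eq:pgd} and \eqref{eq:pgdC} satisfy
\begin{equation}\label{eq:iter}
\E\big[f(\X_{i+1})\mid\X_i\big]\le\theta f(\X_i)+\tau\|\noise\|_2^2
\end{equation}
with $\theta=6\kappa\theta_0$ and $\tau=\kappa(6\tau_0+4)$. For \eqref{eq:pgd} one may take $\theta=\theta_0$ and $\tau=\tau_0$. If $\theta<1$, then for every $i$,
\begin{equation}\label{eq:rate}
\E f(\X_i)\le\theta^if(\X_0)+\frac{\tau}{1-\theta}\|\noise\|_2^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. The theorem of Becker, Cevher and Kyrillidis follows by choosing $\delta=\delta_{r+\ell}$. Their hypothesis $f(\X_i)>C^2\|\noise\|_2^2$ is not needed.

\begin{corollary}[{\cite[Thm.~2]{BCK13}}]\label{cor:BCK}
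Let $\ell=(c-1)r$ for an integer $c$. Suppose that $\delta_{cr}<1$, $\mu=\frac1{2(1+\delta_{cr})}$ and $\|\linmap\|^2\le mn/p$. Then both \eqref{eq:pgd} and \eqref{eq:pgdC} satisfy \eqref{eq:iter} with
\begin{align*}
\theta&\le12\cdot\frac{1+\delta_{2r}}{1-\delta_{cr}}
\left(\frac{\epsilon}{1+\delta_{cr}}\cdot\frac{mn}{p}+(1+\epsilon)\frac{3\delta_{cr}}{1-\delta_{2r}}\right),\\
\tau&\le\frac{1+\delta_{2r}}{1-\delta_{cr}}
\left(12(1+\epsilon)\left(1+\frac{2\delta_{cr}}{1-\delta_{2r}}\right)+8\right).
\end{align*}
If $\theta\le\theta_\infty<1$, then $\limsup_{i\to\infty}\E f(\X_i)\le\max\{C^2,\frac{\tau}{1-\theta_\infty}\}\|\noise\|_2^2$ for every $C$.\footnote{The statement in \cite{BCK13} is written with $\lim$. Existence of the limit is not addressed there, and we read it as an upper limit. When $\noise=0$, the limit exists and is $0$.}
\end{corollary}

\begin{proof}
Since $cr\ge2r$, Theorem~\ref{thm:invariant} applies with $\delta=\delta_{cr}$, and $\kappa\le\frac{1+\delta_{2r}}{1-\delta_{cr}}$. Its constants
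\[
\theta=12\kappa\left(\frac{\epsilon}{1+\delta_{cr}}\cdot\frac{\|\linmap\|^2}{2}+(1+\epsilon)\frac{2\delta_{cr}}{1-\delta_{2r}}\right),
\qquad
\tau=\kappa\left(12(1+\epsilon)\left(\frac12+\frac{2\delta_{cr}}{1-\delta_{2r}}\right)+4\right)
\]
obey the stated bounds term by term. The last claim follows from \eqref{eq:rate}.
\end{proof}

To see what the smaller constants give, consider \eqref{eq:pgd} with $\delta=\delta_{2r}$, $\epsilon\le1/2$ and $\|\linmap\|^2\le mn/p$. Then $\theta_0<1$ as soon as
\[
\epsilon\le\frac{p}{2mn}\qquad\text{and}\qquad\delta_{2r}<\frac1{13}.
\]
The corresponding approximate conditions in \cite{BCK13} are $\epsilon\lesssim\frac{p}{24mn}$ and $\delta_{cr}<\frac1{216}$. In particular, the rank at which the R-RIP is required no longer grows with the oversampling. The product $\epsilon\|\linmap\|^2$ must still be small. For adversarial approximate projections onto general sets, \cite{GD18} shows that a restriction of this kind is necessary.

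\section{Conclusion}

Truncating the randomized SVD to rank $r$ does not worsen the factor $1+\epsilon$ in its average error bound. As a result, the majorization argument for exact SVP applies directly to the randomized iterate, and it gives the invariant of \cite{BCK13} at every noise level. Our bound remains valid with power iterations but does not improve with $q$. Explaining the practical benefit of a few power iterations, observed in \cite{BCK13}, calls for a finer analysis.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Call $\W$ a \emph{competitor} if $\rank(\W)\le r$ and its columns lie in $\range(Q)$. For such a matrix,
\[
\|\GG-\W\|_F^2=\|\GG-QQ^*\GG\|_F^2+\|QQ^*\GG-\W\|_F^2 .
\]
The output $\proj_r(QQ^*\GG)$ is itself a competitor and minimizes the last term, so no competitor is closer to $\GG$. It therefore suffices to find one competitor that obeys the bound.

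Let $q=0$. Choose an orthonormal basis $v_1,\dots,v_n$ of $\R^n$ with $\Y v_k=0$ for $k>r$, so that
\[
T:=\sum_{k>r}\|\GG v_k\|_2^2\le\|\GG-\Y\|_F^2 .
\]
The vectors $g_k=\Omega^*v_k\in\R^\ell$ are independent and standard Gaussian. For $j\le r$, let $u_j$ be the component of $g_j$ orthogonal to the other $r-1$ vectors among $g_1,\dots,g_r$. Then $\|u_j\|_2^2$ is $\chi^2$ with $\ell-(r-1)=\rho+1$ degrees of freedom, so $w_j:=u_j/\|u_j\|_2^2$ has $\E\|w_j\|_2^2=1/(\rho-1)$. For $k\le r$, the product $\langle g_k,w_j\rangle$ is $1$ if $k=j$ and $0$ otherwise. Since $\Omega w_j=\sum_k\langle g_k,w_j\rangle v_k$, we get
\[
\GG\Omega w_j-\GG v_j=\sum_{k>r}\langle g_k,w_j\rangle\,\GG v_k .
\]
Given $g_1,\dots,g_r$, the coefficients on the right are independent with mean $0$ and variance $\|w_j\|_2^2$. Hence this vector has expected squared norm $T/(\rho-1)$. The matrix $\W=\sum_{j\le r}\GG\Omega w_jv_j^*$ is a competitor, and
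\[
\E\|\GG-\W\|_F^2=\sum_{j\le r}\E\|\GG v_j-\GG\Omega w_j\|_2^2+T=(1+\epsilon)T .
\]
This settles the case $q=0$, which is all that the theorem of \cite{BCK13} requires.\footnote{The $w_j$ are the columns of the pseudoinverse that appears in \cite{HMT11,BDM14}. Expressing their norms as reciprocal distances is the standard argument behind the negative second moment identity \cite{TV10}. The extension to $q>0$ uses the familiar view of power iteration as alternating least squares; see \cite{STT17}.}

For $q>0$, let $\W$ be a competitor before a pass through the loop. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\range(\W)$ and $\range(\GG^*\Pi)$. Projecting first the columns and then the rows of $\GG$ gives
\[
\|\GG-\GG\Pi'\|_F\le\|\GG-\Pi\GG\|_F\le\|\GG-\W\|_F .
\]
Since $\rank(\Pi')\le r$ and $\range(\Pi')\subseteq\range(Q')$, the matrix $\GG\Pi'$ is a competitor after the pass. Induction on $q$ finishes the proof.
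\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
We apply Theorem~\ref{thm:sketch} to a quadratic majorant of $f$, and then account for the constraint. Both steps use the following consequence of the R-RIP and the identity $\linmap(\Y-\X^\star)=(\linmap\Y-\obs)+\noise$:
\begin{equation}\label{eq:dist}
(1-\delta_{2r})\|\Y-\X^\star\|_F^2\le2f(\Y)+2\|\noise\|_2^2
\qquad\text{whenever }\rank(\Y)\le r .
\end{equation}

Condition on $\X_i$. Put $\GG=\X_i-\mu\nabla f(\X_i)$ and $\Z=\proj_r^\epsilon(\GG)$, and define
\[
h(\Y):=f(\X_i)+\langle\nabla f(\X_i),\Y-\X_i\rangle+(1+\delta)\|\Y-\X_i\|_F^2 .
\]
The exact expansion of $f$ around $\X_i$ is the same expression with $\|\linmap(\Y-\X_i)\|_2^2$ as its last term. So the R-RIP gives
\begin{equation}\label{eq:major}
f(\Y)\le h(\Y)\le f(\Y)+2\delta\|\Y-\X_i\|_F^2
\qquad\text{whenever }\rank(\Y)\le r .
\end{equation}
Completing the square gives $h(\Y)-h(\GG)=(1+\delta)\|\Y-\GG\|_F^2$, where
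\begin{equation}\label{eq:min}
h(\GG)=f(\X_i)-\frac{\|\nabla f(\X_i)\|_F^2}{4(1+\delta)}\ge-\frac{\|\linmap\|^2}{1+\delta}f(\X_i).
\end{equation}
Thus Theorem~\ref{thm:sketch} with $\Y=\X^\star$ says that $\E h(\Z)-h(\GG)\le(1+\epsilon)\big(h(\X^\star)-h(\GG)\big)$. Using \eqref{eq:major}, \eqref{eq:min} and $f(\X^\star)=\|\noise\|_2^2$, and then \eqref{eq:dist} with $\Y=\X_i$, we obtain
\begin{align}
\E f(\Z)\le\E h(\Z)
&\le(1+\epsilon)h(\X^\star)-\epsilon h(\GG)\nonumber\\
&\le(1+\epsilon)\Big(\|\noise\|_2^2+2\delta\|\X^\star-\X_i\|_F^2\Big)+\frac{\epsilon\|\linmap\|^2}{1+\delta}f(\X_i)
\le\theta_0f(\X_i)+\tau_0\|\noise\|_2^2 .\label{eq:main}
\end{align}
This proves \eqref{eq:iter} for \eqref{eq:pgd}, where $\X_{i+1}=\Z$.

For \eqref{eq:pgdC} we have $\X_{i+1}=\proj_\CC(\Z)$. By \eqref{eq:C}, the difference $\X_{i+1}-\Z$ has rank at most $2r$ and norm at most $\|\X^\star-\Z\|_F$. The R-RIP, followed by \eqref{eq:dist} with $\Y=\Z$ and the bound $\kappa\ge1$, gives
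\[
f(\X_{i+1})\le2f(\Z)+2\|\linmap(\X_{i+1}-\Z)\|_2^2
\le2f(\Z)+2(1+\delta_{2r})\|\X^\star-\Z\|_F^2
\le\kappa\big(6f(\Z)+4\|\noise\|_2^2\big).
\]
Taking expectations and inserting \eqref{eq:main} proves \eqref{eq:iter} for \eqref{eq:pgdC}.

Finally, \eqref{eq:iter} holds for every value of $\X_i$, so $\E f(\X_{i+1})\le\theta\,\E f(\X_i)+\tau\|\noise\|_2^2$. Iterating gives \eqref{eq:rate}.
\end{proof}

\end{document}
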